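# Nearly Tight Vector-Operation Bounds for Curvature-Exploiting Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far spectral decay can accelerate elastic net solvers, and answers the question for the ridge case in a natural model of computation. We consider randomized methods that access the $n$ rows of the data matrix only through linear combinations and exact inner products, each at unit cost. Let $\gamma$ be the ridge parameter, and let $\lambda_1\ge\lambda_2\ge\cdots$ be known upper bounds on the eigenvalues of the sample correlation matrix. We prove that computing the solution to relative error $1/4$ with probability $2/3$ takes
$$\Omega\Big(n+\sum_i\min\big\{i,\sqrt{\lambda_i/\gamma}\big\}\Big)$$
operations in the worst case. The bound holds for every spectrum, with a universal constant, and a multilevel method matches it up to logarithmic factors. For flat spectra, large condition numbers, high accuracy in expectation and sufficiently large dimension, we also prove that a factor $\log\frac1\epsilon$ is necessary.

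## 1 Introduction

Given $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, the elastic net estimator minimizes
$$F(x)=\frac1{2n}\|Ax-b\|_2^2+\frac{\gamma}{2}\|x\|_2^2+\gamma_1\|x\|_1 .\tag{1}$$
The running times of stochastic solvers for (1) have the form $d\cdot Q$, where $Q$ counts operations on vectors of length $d$.

Mai and Johansson [12] reduce $Q$ with a rank-$r$ approximation of $C=\frac1nA^\top A$. They state the bound $Q=O((n+\kappa_r)\log\frac1\epsilon)$, where
$$\kappa_r=\frac{r\lambda_r+\sum_{i>r}\lambda_i}{\gamma}+d\tag{2}$$
and $\lambda_i$ are the eigenvalues of $C$. This leaves out the roughly $nr$ operations that build the approximation, as well as the cost of the subproblems.

We ask for the best possible dependence of $Q$ on the spectrum when every vector operation is counted. We treat the ridge case $\gamma_1=0$. A lower bound there also limits guarantees that are uniform in $\gamma_1\ge0$, as the one in [12] is.

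### 1.1 Related work

#### 1.1.1 Stochastic methods

Let $\tilde\kappa=\sum_i\lambda_i/\gamma+d$. ProxSVRG [19] uses $O((n+\tilde\kappa)\log\frac1\epsilon)$ vector operations, and Katyusha [2] uses $O((n+\sqrt{n\tilde\kappa})\log\frac1\epsilon)$. The low-rank preconditioner of [12] comes from Gonen, Orabona and Shalev-Shwartz [10]. A sum of square roots of eigenvalues appears in the upper bound that Yue, Yang, Fang and Lin [20] state for derivative-free minimization of quadratics.

#### 1.1.2 Sketching methods

Dereziński and Sidford [8] precondition recursively, with a chain of sketches of decreasing size and increasing regularization. We use their idea for our upper bound. Their fastest algorithms also sketch columns and use fast matrix multiplication. These steps lie outside our model and can give smaller running times. The purpose of our algorithm is to show that the lower bound is nearly attained inside the model.

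#### 1.1.3 Lower bounds

The finite-sum bounds of [18, 4] count oracle calls to component functions. Such bounds cannot be superlinear for (1) without restricting the algorithm, because $O(n)$ calls reveal all the data.

The closest results count matrix–vector products. Braverman, Hazan, Simchowitz and Woodworth [6] use a regression solver to estimate the smallest eigenvalue of a Wishart matrix, and we borrow the idea of this reduction. Dereziński, Epperly and Meyer [7] and Shamir [16] prove that a positive definite system with condition number $\kappa$ needs $\Omega(\sqrt\kappa\log\frac1\epsilon)$ products. One product reveals $n$ inner products, so these bounds lose a factor $n$ when applied to methods that choose their inner products one at a time.

Scalar queries $u^\top Gv$ were studied in [15]. For them, [13] gives tight bounds on one-sided testing of positive semidefiniteness. The lower bound of [9] for kernel ridge regression allows only queries to single entries. We know of no earlier superlinear lower bound for randomized ridge solvers with arbitrary exact inner products.

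### 1.2 Contributions

We show that, for the methods described in Definition 1, the worst-case cost is governed by
$$\Phi=\sum_{i=1}^n\min\big\{i,\sqrt{\lambda_i/\gamma}\big\}.\tag{3}$$

Our main result is the lower bound $\Omega(n+\Phi)$, which Theorem 4 matches up to logarithmic factors. In the parameters of [12], the best possible bound is $n+r^2+\sqrt{d\kappa_r}$, up to logarithmic factors, when $n\ge d$ and $2d\le\kappa_r\le d^3$. Thus $r$ large eigenvalues can be removed for about $r^2$ operations, and in general no fewer.

Theorem 3 shows that Katyusha's bound, including its logarithm, is optimal already for ridge regression with $n=d$. It requires a large condition number, high accuracy in expectation and sufficiently large $n$.

**Table 1.** Vector operations for $\gamma_1=0$. Logarithmic factors are omitted from the upper bounds.

| Method | Operations | Example: $d=n$, $\lambda_i=\gamma n^2/i^2$ |
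|---|---|---|
| ProxSVRG [19] | $n+\tilde\kappa$ | $n^2$ |
| Katyusha [2] | $n+\sqrt{n\tilde\kappa}$ | $n^{3/2}$ |
| [12], with preprocessing | $nr+\kappa_r$ | $n^{3/2}$ for the best $r$ |
| Theorem 2 | $n+\Phi$ | $n$ |
| Lower bound, Theorem 4 | $\Omega(n+\Phi)$ | $\Omega(n\log n)$ |

## 2 Preliminaries and Notation

From now on $\gamma_1=0$, $\gamma>0$ and $n\ge2$. The rows of $A$ are $a_1,\dots,a_n$, and $x^\star$ is the minimizer of $F$. We write $\|v\|_B^2=v^\top Bv$ for $B\succeq0$. The letters $c,c_0,c_1,\dots$ denote positive universal constants.

**Assumption 1.** The numbers $\lambda_1\ge\dots\ge\lambda_n\ge0$ are given, with $\lambda_1>0$ and $\lambda_i=0$ for $i>d$. For each $i$, the $i$th largest eigenvalue of $G=\frac1nAA^\top$ is at most $\lambda_i$.

The matrices $G$ and $C$ have the same nonzero eigenvalues. We call $G\succeq0$ *admissible* if it obeys these bounds. Every admissible $G$ has rank at most $d$, so it arises from some $A$.

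**Definition 1 (Vector method).** A vector method knows $b$, $\gamma$ and the bounds $\lambda_i$. It has registers that hold vectors in $\mathbb R^d$, initially $a_1,\dots,a_n$. One operation either stores a linear combination of two registers or returns the exact inner product of two registers. All choices are measurable functions of the earlier answers and a random seed. Scalar computation and memory are free. The output $\hat x$ is a register, and the cost is the largest number of operations in any run.

Conjugate gradients, ProxSVRG and Katyusha are vector methods. So is the method of [12], provided that its Lanczos iteration starts from random combinations of rows, that is, it is run on $A^\top$. Methods that read individual coordinates are not covered.

**Definition 2 (Measurement algorithm).** A measurement of $G$ is the exact value of $\operatorname{tr}(EG)$, for an arbitrary symmetric matrix $E$. A measurement algorithm chooses measurements adaptively, using a random seed, and then returns an output.

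Put $M=G+\gamma I$ and $\alpha^\star=M^{-1}b$. Each register of a vector method equals $x(\alpha)=A^\top\alpha/n$ for a known $\alpha$, and $x^\star=x(\alpha^\star)$. Hence each inner product is one measurement of $G$. Moreover,
$$\|x(\alpha)-x^\star\|_2^2=\frac1n\|\alpha-\alpha^\star\|_G^2,\qquad F(x(\alpha))-F(x^\star)=\frac1{2n}\|\alpha-\alpha^\star\|_{GM}^2.\tag{4}$$

**Property 1.** Let $X$ be uniform on a convex body. Given the seed and the answers to finitely many adaptive linear measurements, $X$ is uniform on the section of the body that agrees with the answers. Almost surely, each measurement lowers the dimension of the section by at most one.

This follows by induction from Fubini's theorem, since the next linear functional is fixed once the past is given.

## 3 Building Block 1: Nearly Singular Blocks

Our hard instances are block diagonal. We show that their nearly singular blocks are hard to locate, and that a ridge solver locates them.

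### 3.1 The Hard Distribution

Let $\mathcal K_m$ be the set of symmetric $m\times m$ matrices $X$ with $0\preceq X\preceq I$.

**Lemma 1.** *Let $X$ be uniform on $\mathcal K_m$, let $D=m(m+1)/2$ and let $0<t<1$. Then*
$$\mathbb P\{\lambda_{\min}(X)<t\}\le Dt,\qquad \mathbb E\operatorname{tr}(X+tI)^{-1}\le\sqrt{2D/t}.$$

*Proof.* See Appendix A. ∎

Fix block sizes $m_1,\dots,m_J$, and put
$$D_j=\frac{m_j(m_j+1)}2,\qquad D=\sum_jD_j,\qquad\mathcal K=\prod_j\mathcal K_{m_j}.$$
For $X=(X_1,\dots,X_J)\in\mathcal K$, define the concave functions
$$h_j(X)=\min\{\lambda_{\min}(X_j),\lambda_{\min}(I-X_j)\}.$$

### 3.2 Bounding the Number of Measurements

Much of the volume of a high-dimensional convex body lies near its boundary. The next lemma applies this familiar fact to an arbitrary section of $\mathcal K$.

**Lemma 2.** *Let $S$ be an $N$-dimensional intersection of $\mathcal K$ with an affine subspace, and let $X$ be uniform on $S$. Let $\mathcal J$ contain every $j$ for which $X_j$ is not constant on $S$. Suppose that $s_j\in(0,1)$ and $p_j:=\mathbb P\{h_j(X)<s_j\}\le\frac12$ for all $j\in\mathcal J$. Then*
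$$\sum_{j\in\mathcal J}\frac{p_j}{s_j}\ge\frac N2 .$$

*Proof.* See Appendix A. ∎

Fix $0<\theta\le1/32$. Call block $j$ *critical* if $h_j(X)<\theta/D_j$. The *weight* of a set of blocks is the sum of their $D_j$. By Lemma 1, a block is critical with probability at most $2\theta$. We now show that an algorithm with few measurements misses a constant share of the critical weight.

**Proposition 1.** *Let $X$ be uniform on $\mathcal K$. Suppose that an algorithm makes at most $D/4$ measurements and flags a set of blocks of expected weight at most $D/8$. Then the unflagged critical blocks have expected weight at least $\theta D/4$.*

*Proof.* Continue the algorithm as follows. First measure all entries of the flagged blocks. Then, as long as some remaining block is critical with conditional probability above $\frac12$, measure all entries of the first such block.

If block $j$ is measured in this second phase, then it is critical with conditional probability at least $\frac12$. So it is measured in this phase with probability at most $4\theta\le\frac18$. By Property 1, the dimension $N$ of the final section satisfies
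$$\mathbb EN\ge D-\frac D4-\frac D8-\frac D8=\frac D2 .$$

Let $\mathcal J$ be the set of remaining blocks. They are all unflagged. Let $p_j$ be the final conditional probability that block $j$ is critical. Lemma 2 with $s_j=\theta/D_j$ gives $\sum_{j\in\mathcal J}D_jp_j\ge\theta N/2$. Taking expectations finishes the proof. ∎

A nearly singular block makes the corresponding part of the ridge solution unusually large. This leads to the main lower bound.

**Theorem 1.** *Let $B$ stand for either $G$ or $M$. Suppose that an algorithm makes at most $Q$ measurements and, for every admissible $G$ and every $b$, returns $\hat\alpha$ with*
$$\mathbb P\big\{\|\hat\alpha-\alpha^\star\|_B\le\tfrac14\|\alpha^\star\|_B\big\}\ge\tfrac23 .$$
*Then $Q\ge c_1\Phi-c_2n$.*

*Proof.* See Appendix B. ∎

**Remark 1.** A value or a directional derivative of $\frac12\alpha^\top M\alpha-b^\top\alpha$ is one measurement. Take $B=M$ and $\lambda_i=K\gamma$ for all $i$, with $K$ and $n$ above a universal constant. Then reducing the optimality gap of such a quadratic by a factor $16$ takes $\Omega(n\min\{n,\sqrt K\})$ exact function values in the worst case, even for randomized algorithms.

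## 4 Building Block 2: A Chain of Approximate Hessians

### 4.1 Description of the Algorithm

Following [8], we replace the single approximate Hessian of [12] by a chain. All levels of the chain may cost the same, so we cannot afford to lose a constant factor per level. We avoid this loss with the quadratic polynomial of the multilevel method of Axelsson and Vassilevski [5].

Let $\nu_\ell=4^\ell\gamma$, and let $\mathsf d_\ell=\sum_i\lambda_i/(\lambda_i+\nu_\ell)$ be the effective dimension at level $\ell$. Let $L$ be the least $\ell\ge1$ with $\mathsf d_\ell\le2^\ell$. Then $2^L\le2n$. Put $\eta=1/(2L)$ and $\beta=(1-\eta)/(1+\eta)$.

**Algorithm 1.**

1. Pad $A$ with zero rows so that their total number $n'<2n$ is a power of two. As in [1], apply random signs and the orthogonal Hadamard transform, obtaining rows $\tilde a_1,\dots,\tilde a_{n'}$.
2. Set $H_0=C+\gamma I$. For $1\le\ell\le L$, draw $k_\ell=\lceil c\,\mathsf d_\ell\log^4n\rceil$ independent uniform indices, where $c$ is a large constant, and set
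$$H_\ell=\frac{n'}{nk_\ell}\sum_{i\text{ drawn}}\tilde a_i\tilde a_i^\top+\nu_\ell I .$$
3. Set $P_L=H_L^{-1}$ and $\omega_L=1$. For $\ell=L-1,\dots,0$, put $y=\beta^2\omega_{\ell+1}/4$ and define
$$\omega_\ell=\frac{4y}{(1+y)^2},\qquad P_\ell=\frac{4}{(1+y)^2}\Big((1+y)\beta P_{\ell+1}-\beta^2P_{\ell+1}H_\ell P_{\ell+1}\Big).$$
4. Starting from $x=0$, repeat the update $x\leftarrow x-P_0\nabla F(x)$ a total of $\lceil\omega_0^{-1}\log\frac1\epsilon\rceil$ times.

The matrices $H_\ell$ and $P_\ell$ are applied to vectors and are never formed.

### 4.2 Convergence Argument

Going up one level multiplies the relative condition number by about four, and the polynomial divides it by about four. As a result, the condition number grows only linearly with the number of levels.

**Theorem 2.** *Let Assumption 1 hold and let $0<\epsilon\le\frac12$. Algorithm 1 is a vector method of cost $O((n+\Phi)\log^8n\,\log\frac1\epsilon)$. With probability at least $9/10$, its output satisfies*
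$$F(\hat x)-F(x^\star)\le\epsilon\,\big(F(0)-F(x^\star)\big).\tag{5}$$

*Proof.* See Appendix C. ∎

## 5 High Accuracy

The guarantees of [2, 12, 19] bound the expected error and contain a factor $\log\frac1\epsilon$. For that criterion the factor is necessary when there are sufficiently many large eigenvalues.

**Theorem 3.** *Let $K\ge c_3$ and $0<\epsilon\le K^{-12}$. There is a number $m_0(K,\epsilon)$ with the following property. Suppose that $\lambda_m\ge K\gamma$ for some $m\ge m_0(K,\epsilon)$. Then every vector method that satisfies (5) in expectation, for all data obeying Assumption 1, uses at least*
$$c_4\,m\sqrt K\log\frac1\epsilon$$
*inner products in the worst case.*

*Proof.* See Appendix D. ∎

**Remark 2.** If $n=d=m$ and $\lambda_i=K\gamma$ for all $i$, then $\tilde\kappa=n(K+1)$. The bound becomes $\Omega((n+\sqrt{n\tilde\kappa})\log\frac1\epsilon)$, which matches Katyusha up to a constant.

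## 6 Global Complexity

We can now combine the two building blocks.

**Theorem 4.** *Consider all data obeying Assumption 1.*

1. *Every vector method that attains $\|\hat x-x^\star\|_2\le\frac14\|x^\star\|_2$ with probability at least $2/3$ on all such data has cost at least $c_5(n+\Phi)$.*
2. *Let $0<\epsilon\le\gamma/(16(\lambda_1+\gamma))$. The least cost $Q(\epsilon)$ of attaining (5) with probability at least $2/3$ on all such data satisfies*
$$c_5(n+\Phi)\le Q(\epsilon)\le c_6(n+\Phi)\log^8n\,\log\frac1\epsilon .$$

*Proof.* Let the method in the first claim have cost $Q$. By (4) and Theorem 1, $Q\ge c_1\Phi-c_2n$.

Next let $b$ be the all-ones vector, and let $A$ have one small nonzero row in a uniformly random position. Then $x^\star\ne0$. Fix the seed. On all-zero data the method touches at most $2Q+1$ rows, counting its output. If the nonzero row is not among them, the run is unchanged and returns $0$, which is a failure. Hence $2Q+1\ge2n/3$, and so $Q\ge n/12$. The two bounds on $Q$ give the first claim.

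Finally, $\gamma I\preceq\nabla^2F\preceq(\lambda_1+\gamma)I$. For the stated $\epsilon$, inequality (5) therefore implies relative error at most $1/4$. The upper bound is Theorem 2. ∎

**Corollary 1.** *Let $1\le r\le d\le n$ and $2d\le K\le d^3$. Among all spectra with $\kappa_r\le K$, the largest value of $\Phi$ is $\Theta(r^2+\sqrt{dK})$.*

*Proof.* The first $r$ terms of (3) sum to at most $r^2$. By the Cauchy–Schwarz inequality, the others sum to at most $\sqrt{dK}$.

Conversely, take $\lambda_i=d^2\gamma$ for $i<r$ and $\lambda_i=K\gamma/(2d)$ for $r\le i\le d$. Then $\kappa_r=K/2+d\le K$. The terms with $i<r$ sum to $r(r-1)/2$. Each term with $d/2\le i\le d$ is at least $\frac12\sqrt{K/(2d)}$. ∎

For $n=d=r$ and $K=2d$, this example has $n+\kappa_r=O(d)$. Yet accuracy $\epsilon=1/(32d^2)$ takes $\Omega(d^2)$ operations. So no vector method can eliminate the costs omitted from the bound $O((n+\kappa_r)\log\frac1\epsilon)$.

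## 7 Conclusions

For ridge regression with known spectral bounds, the worst-case number of vector operations is $n+\Phi$ up to logarithmic factors. A method that is substantially faster than $d(n+\Phi)$ must do more than combine rows and take their inner products. The fastest algorithms of [8] are examples.

We have not determined the logarithmic factors for general spectra. We have also not treated a fixed $\gamma_1>0$, where soft-thresholding acts on individual coordinates.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The set $\{X\in\mathcal K_m:X\succeq tI\}$ equals $tI+(1-t)\mathcal K_m$. Its probability is $(1-t)^D\ge1-Dt$.

For the second bound, let $R=(X+tI)^{-1}$ and consider the vector field
$$V(X)=X(I-X)R=(1+t)I-X-t(1+t)R .$$
At almost every boundary point of $\mathcal K_m$, the normal is $\pm uu^\top$, where $Xu=0$ or $Xu=u$. In both cases $u^\top V(X)u=0$. The divergence theorem gives $\mathbb E\operatorname{div}V=0$.

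The derivative of $R$ is the map $E\mapsto-RER$. On the space of symmetric matrices its trace is $-\frac12((\operatorname{tr}R)^2+\operatorname{tr}R^2)$. Therefore
$$\frac{t(1+t)}2\,\mathbb E\big[(\operatorname{tr}R)^2+\operatorname{tr}R^2\big]=D .$$
It follows that $(\mathbb E\operatorname{tr}R)^2\le2D/t$. ∎

**Proof of Lemma 2.** We may assume $N\ge1$. Fix $Z\in S$ and $0<s<\min_{j\in\mathcal J}s_j$. The subset $sZ+(1-s)S$ of $S$ has probability $(1-s)^N$.

Suppose that $X\in S$ lies outside this subset. Then $Y=(X-sZ)/(1-s)$ lies in the affine subspace but not in $S$. So $Y_j\notin\mathcal K_{m_j}$ for some $j$. This $j$ belongs to $\mathcal J$, since otherwise $Y_j=X_j$. There is a unit vector $u$ with $u^\top Y_ju<0$ or $u^\top Y_ju>1$. As $X_j=sZ_j+(1-s)Y_j$, we get $u^\top X_ju<s$ or $u^\top X_ju>1-s$. In either case $h_j(X)<s$. Hence
$$1-(1-s)^N\le\sum_{j\in\mathcal J}\mathbb P\{h_j(X)<s\}.\tag{6}$$

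Since $h_j$ is concave, the Brunn–Minkowski inequality shows that $s\mapsto\mathbb P\{h_j(X)\ge s\}$ is log-concave. This function equals $1$ at $0$ and $1-p_j$ at $s_j$. Using $p_j\le\frac12$, we obtain
$$\mathbb P\{h_j(X)<s\}\le1-(1-p_j)^{s/s_j}\le\frac{2p_js}{s_j}.$$
Insert this into (6), divide by $s$ and let $s\to0$. ∎

## B Proof of Theorem 1

By scaling, assume $\gamma=1$. Fix
$$\tau=\frac1{6000},\qquad\theta=\frac{\tau^4}{2048},\qquad\text{so that}\quad\sqrt{2\theta}=\frac{\tau^2}{32}.$$

**Step 1: Improving the accuracy.** Run the algorithm $k$ times independently. Measure the pairwise $B$-distances of the outputs, at one measurement each. Select an output that is the center of a smallest ball containing more than $k/2$ of the outputs.

With probability at least $1-e^{-k/18}$, more than half of the outputs have error at most $\Delta=\frac14\|\alpha^\star\|_B$. The selected ball then has radius at most $2\Delta$ and contains one of these outputs. So its center has error at most $\frac34\|\alpha^\star\|_B$.

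The error $\alpha^\star-\hat\alpha$ solves the system with right-hand side $b-M\hat\alpha$, which $n$ measurements determine. We may therefore repeat the procedure on the residual. Taking $k$ and the number of rounds to be large constants, we get an algorithm with at most $c_0(Q+n)$ measurements such that
$$\|\hat\alpha-\alpha^\star\|_G^2\le\frac{\theta}{100}\|\alpha^\star\|_M^2\quad\text{with probability at least }1-\frac\theta{100}.\tag{7}$$
Here we used $G\preceq B\preceq M$.

**Step 2: Choosing the blocks.** Let $\phi_i=\min\{i,\sqrt{\lambda_i}\}$. For each power of two $k\le n$, put $m=\lfloor\sqrt\theta\,\phi_k\rfloor$. If $m\ge1$, place $\lfloor k/(2m)\rfloor\ge k/(4m)$ disjoint blocks of size $m$ among the indices in $(k/2,k]$. Whether or not $m\ge1$, the weight placed is at least
$$\frac{km}8\ge\frac k8\big(\sqrt\theta\,\phi_k-1\big).$$
We have $\phi_i\le2\phi_k$ for $k\le i<2k$, so $\Phi\le2\sum_kk\phi_k$. Also $\sum_kk\le2n$. Thus
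$$D\ge\frac{\sqrt\theta}{16}\Phi-\frac n4 .\tag{8}$$
If no block is placed, (8) gives $\Phi=O(n)$ and the theorem is trivial.

Otherwise draw $X$ uniformly from $\mathcal K$, and draw independent vectors $g_j\sim\mathcal N(0,I_{m_j})$. The $g_j$ will be part of the seed of the flagging algorithm. Let $G$ and $b$ have the blocks
$$G_j=\frac{D_j}{\theta}X_j,\qquad b_j=\sqrt{D_j}\,g_j,$$
and zeros elsewhere. A block placed in $(k/2,k]$ satisfies $D_j/\theta\le m_j^2/\theta\le\lambda_k$. Hence $0\preceq G\preceq\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and $G$ is admissible.

**Step 3: The size of the solution.** Put
$$\sigma_j^2=\frac{\|\alpha_j^\star\|_{G_j}^2}{D_j}=g_j^\top G_j(G_j+I)^{-2}g_j .$$
Lemma 1 with $t=\theta/D_j$ gives $\mathbb E\operatorname{tr}(G_j+I)^{-1}\le\sqrt{2\theta}$. Consequently,
$$\mathbb E\|\alpha^\star\|_M^2\le\frac{\tau^2D}{32},\qquad\mathbb P\{\sigma_j\ge\tau\}\le\frac1{32}.\tag{9}$$

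Let $\mu_j=\lambda_{\min}(G_j)$, and let $\zeta_j$ be the component of $g_j$ along a corresponding unit eigenvector. Then $\zeta_j$ is standard normal and independent of $\mu_j$. If $\frac1{100}\le\mu_j<1$ and $|\zeta_j|\ge\frac1{100}$, then
$$\sigma_j\ge\frac{|\zeta_j|\sqrt{\mu_j}}{1+\mu_j}\ge\frac1{2000}=3\tau .$$
Lemma 1 gives $\mathbb P\{\mu_j<t\}\le\theta t$ for $t\le1$. Therefore
$$\mathbb P\{\mu_j<1,\ \sigma_j<3\tau\}\le\frac\theta{100}+\frac\theta{100}=\frac\theta{50}.\tag{10}$$

**Step 4: Flagging.** Run the algorithm of Step 1. With at most $n$ further measurements, compute $\hat\sigma_j=\|\hat\alpha_j\|_{G_j}/\sqrt{D_j}$ for every block. Flag block $j$ if $\hat\sigma_j\ge2\tau$.

Call the block *misread* if $|\hat\sigma_j-\sigma_j|>\tau$. The triangle inequality gives
$$\sum_jD_j(\hat\sigma_j-\sigma_j)^2\le\|\hat\alpha-\alpha^\star\|_G^2 .$$
By (7) and (9), the misread blocks have expected weight at most
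$$\frac{\theta}{100}D+\frac1{\tau^2}\cdot\frac\theta{100}\cdot\frac{\tau^2D}{32}\le\frac{\theta D}{50}.$$

A flagged block is misread or has $\sigma_j\ge\tau$. By (9), the expected flagged weight is at most $(\frac\theta{50}+\frac1{32})D\le D/16$.

An unflagged block is misread or has $\sigma_j<3\tau$. By (10), the unflagged blocks with $\lambda_{\min}(X_j)<\theta/D_j$ have expected weight at most $\theta D/25$.

Now repeat the procedure with every $X_j$ replaced by $I-X_j$. The distribution is the same, and each measurement of the new matrix is determined by one measurement of $X$. The union of the two flagged sets has expected weight at most $D/8$. The critical blocks outside it have expected weight at most $2\theta D/25<\theta D/4$.

By Proposition 1, the two runs must use more than $D/4$ measurements in the worst case. Thus $2c_0(Q+n)+2n>D/4$, and (8) completes the proof. ∎

## C Proof of Theorem 2

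**The sketches.** We use two concentration inequalities.

- For vectors $v_k$ and independent random signs $\xi_k$, we have $\mathbb P\{\|\sum\xi_kv_k\|_2^2>u\sum\|v_k\|_2^2\}\le2e^{-u/2}$ [14].
- Let $z$ be a random vector in a space of dimension at most $n$, with $\|z\|_2^2\le R$ and $\mathbb Ezz^\top\preceq I$. For $\eta\le1$, the average of $k$ independent copies of $zz^\top$ is within $\eta$ of its mean in operator norm, except with probability $2ne^{-k\eta^2/(3R)}$. This follows from the matrix Bernstein inequality [17].

Fix $\ell$ and let $z_i=\sqrt{n'/n}\,(C+\nu_\ell I)^{-1/2}\tilde a_i$. These vectors lie in the row space of $A$. Each is a randomly signed sum of vectors whose squared norms total $\operatorname{tr}(C(C+\nu_\ell I)^{-1})\le\mathsf d_\ell$. So with probability $19/20$ we have $\|z_i\|_2^2=O(\mathsf d_\ell\log n)$ for all $i$ and $\ell$.

The average of $z_iz_i^\top$ over all $i$ is $C(C+\nu_\ell I)^{-1}\preceq I$, and $\eta^{-2}=O(\log^2n)$. By the second inequality and a union bound, with overall probability at least $9/10$,
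$$(1-\eta)(C+\nu_\ell I)\preceq H_\ell\preceq(1+\eta)(C+\nu_\ell I),\qquad0\le\ell\le L .$$
On this event, $\frac\beta4H_{\ell+1}\preceq H_\ell\preceq\frac1\beta H_{\ell+1}$.

**The recursion.** We claim that $P_\ell$ is symmetric and that $P_\ell H_\ell$ has its spectrum in $[\omega_\ell,1]$. This is clear for $\ell=L$.

Assume it for $\ell+1$. Then $P_{\ell+1}\succ0$, and $Y=\beta P_{\ell+1}H_\ell$ has its spectrum in $[y,1]$. By construction, $P_\ell$ is symmetric and
$$P_\ell H_\ell=\frac{4Y((1+y)I-Y)}{(1+y)^2}.$$
This polynomial maps $[y,1]$ into $[\omega_\ell,1]$, which proves the claim.

Furthermore,
$$\frac1{\omega_\ell}\le\frac1{4y}+1=\frac1{\beta^2\omega_{\ell+1}}+1 .$$
Since $\beta^{-1}\le e^{3\eta}$, we obtain $1/\omega_0\le e^3(L+1)$. Each update in Step 4 contracts $\|x-x^\star\|_{H_0}$ by the factor $1-\omega_0$. As $F(x)-F(x^\star)=\frac12\|x-x^\star\|_{H_0}^2$, this proves (5). The number of updates is $O(\log n\,\log\frac1\epsilon)$.

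**The cost.** Let $1\le\ell<L$ and $T=2^\ell$, so that $\mathsf d_\ell>T$. The indices $i\le T/2$ contribute less than half of $\mathsf d_\ell$. Writing $r_i=\sqrt{\lambda_i/\gamma}$, we get
$$T\mathsf d_\ell\le2\sum_{i>T/2}\frac{Tr_i^2}{r_i^2+T^2}\le2\sum_{i>T/2}\min\{T,r_i\}\le4\Phi .$$
If $L\ge2$, it follows that $2^L\mathsf d_L\le2^L\mathsf d_{L-1}\le8\Phi$. If $L=1$, then $2^L\mathsf d_L\le4$. In both cases $\mathsf d_L^2\le2^L\mathsf d_L\le8\Phi+4$.

The fast Hadamard transform takes $O(n\log n)$ linear combinations. The Gram matrix of the rows drawn at level $L$ takes $k_L^2=O((1+\Phi)\log^8n)$ inner products. After that, the Woodbury identity applies $H_L^{-1}$ in $O(k_L)$ vector operations.

One application of $P_\ell$ uses two applications of $P_{\ell+1}$ and one of $H_\ell$. So one update costs
$$O\Big(n+\sum_{\ell=1}^L2^\ell k_\ell\Big)=O\big(n+(1+\Phi)\log^5n\big).$$
Adding up these costs gives the stated bound. ∎

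## D Proof of Theorem 3

We construct a random vector that is correlated with the solution but almost uncorrelated with the output of any fast algorithm. The tools are classical: Wick ordering [11], the path expansion of the adjugate, and a determinant estimate of Carleman's type.

Put
$$\delta=\sqrt{8/K},\qquad\rho=1-\delta,\qquad\Lambda=\log\frac1\epsilon,\qquad j=\Big\lfloor\frac{\Lambda}{8\delta}\Big\rfloor .$$
By scaling, assume $\gamma=\delta^2/2$, so that $\lambda_m\ge4$. We use only instances supported on the first $m$ coordinates. It suffices to rule out measurement algorithms that solve all instances $0\preceq G\preceq4I_m$ with at most $mj/20$ measurements, for arbitrarily large $m$. Suppose that they exist. All limits below are along such $m$, with $K$ and $\epsilon$ fixed.

**Step 1: The instance.** Let $W$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent centered Gaussians. The variance is $2/m$ on the diagonal and $1/m$ elsewhere. By [3, Chapter 2], $\|W\|\to2$ in probability, and the expected normalized traces of powers of $W$ converge to the moments of the semicircle law. Set
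$$M=(1+\rho^2)I-\rho W,\qquad G=M-\gamma I,\qquad b=e_1 .$$

The event $\mathcal E=\{\|W\|\le2+\delta^2/4\}$ has probability tending to one. On $\mathcal E$,
$$\tfrac34\delta^2I\preceq M\preceq4I,\qquad G\succeq\tfrac14\delta^2I .$$
Hence $\|\alpha^\star\|_2\le2/\delta^2$ and $\|\alpha^\star\|_{GM}\le1$ on $\mathcal E$. Off $\mathcal E$, run the algorithm with the same budget, and let it return $0$ if it is undefined. In all cases, project the output $\hat\alpha$ onto the ball of radius $2/\delta^2$. By (4) and the assumed guarantee,
$$\big(\mathbb E\,\mathbf 1_{\mathcal E}\|\hat\alpha-\alpha^\star\|_2^2\big)^{1/2}\le3\sqrt\epsilon/\delta^2.\tag{11}$$

**Step 2: The test vector.** Let $t(X)$ be the coefficient of $z^j$ in $\operatorname{adj}(I-zX)e_1$. With $W'$ an independent copy of $W$, define
$$T(W)=\mathbb E_{W'}\,t(W+\mathrm iW').$$
This averaging turns monomials in the independent entries into products of Hermite polynomials. Distinct monomials become orthogonal, and square-free monomials are unchanged. A monomial with exponents $k_e$, in entries of variances $v_e$, gets squared $L^2$ norm $\prod_ek_e!\,v_e^{k_e}$.

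Expanding the cofactors gives
$$\big(\operatorname{adj}(I-zX)e_1\big)_a=\sum_{\pi:1\to a}z^{|\pi|}X^\pi\det(I-zX_{\setminus\pi}).\tag{12}$$
The sum runs over self-avoiding paths from $1$ to $a$. Here $|\pi|$ is the number of edges, $X^\pi$ is the product of the entries along $\pi$, and $X_{\setminus\pi}$ omits the vertices of $\pi$.

Consider the coefficient of $z^k$ in one of these determinants. Its monomials correspond to disjoint cycles covering $k$ vertices. A cycle of length at least three arises in two orientations, while a loop or a 2-cycle doubles the squared norm. After averaging, the squared norm of this coefficient is therefore at most
$$\binom mk m^{-k}\sum_{\sigma\in S_k}2^{\operatorname{cycles}(\sigma)}=\binom mk\frac{(k+1)!}{m^k}\le k+1 .$$
Different paths in (12) give different monomials, and at most $m^\ell$ paths of length $\ell$ start at $1$. Hence
$$\mathbb E\|T\|_2^2\le\sum_{\ell=0}^j(j-\ell+1)\le(j+1)^2.\tag{13}$$

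**Step 3: Correlation with the solution.** Let $s_\ell$ be the vector whose $a$th entry is the sum of $W^\pi$ over self-avoiding paths of length $\ell$ from $1$ to $a$. Then $\mathbb E\|s_\ell\|_2^2\to1$. By (12) and orthogonality, $\mathbb E\langle s_\ell,T\rangle$ equals $\mathbb E\|s_j\|_2^2$ for $\ell=j$ and vanishes otherwise.

Let $U_0=1$, $U_1=x$ and $U_{\ell+1}=xU_\ell-U_{\ell-1}$. These polynomials are monic and orthonormal for the semicircle law. Thus
$$\mathbb E\|U_\ell(W)e_1\|_2^2=\frac1m\mathbb E\operatorname{tr}U_\ell(W)^2\to1 .$$
A square-free monomial of degree $\ell$ is orthogonal to every other monomial of degree at most $\ell$. It follows that $\mathbb E\langle U_\ell(W)e_1,s_\ell\rangle=\mathbb E\|s_\ell\|_2^2$, and so $U_\ell(W)e_1-s_\ell\to0$ in $L^2$.

For fixed $N\ge j$, the vector $y_N=\sum_{\ell\le N}\rho^\ell U_\ell(W)e_1$ therefore satisfies
$$\mathbb E\langle y_N,T\rangle\to\rho^j.\tag{14}$$
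The recurrence gives
$$e_1-My_N=\rho^{N+1}U_{N+1}(W)e_1-\rho^{N+2}U_N(W)e_1 .$$
On $\mathcal E$, this bounds $\alpha^\star-y_N$, because $\|M^{-1}\|\le2/\delta^2$. The complement of $\mathcal E$ contributes nothing in the limit, because $\hat\alpha-y_N$ has bounded fourth moments. With (11), we obtain
$$\limsup\big(\mathbb E\|\hat\alpha-y_N\|_2^2\big)^{1/2}\le\frac{3\sqrt\epsilon+4\rho^N}{\delta^2}.\tag{15}$$

**Step 4: Correlation with the output.** Measurements of $G$ are equivalent to measurements of $W$. Let the algorithm first measure $\operatorname{tr}W$. Orthonormalize its measurement matrices, and add measurements until there are exactly $q=\lfloor mj/20\rfloor+1$.

Let $W_0$ and $W_0'$ be the projections of $W$ and $W'$ onto the span of the measurement matrices. The law of $W$ is an isotropic Gaussian in the Frobenius norm. Hence the $q$ answers are independent $\mathcal N(0,2/m)$ variables. Given the seed and the answers, $W-W_0$ and $W'-W_0'$ are independent isotropic Gaussians on the orthogonal complement, and both are independent of $W_0'$.

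So $(W-W_0)+\mathrm i(W'-W_0')$ has a conditional law that is invariant under complex phases. Averaging a polynomial over this perturbation leaves its value unchanged. With $X=W_0+\mathrm iW_0'$, this gives
$$|\mathbb E\langle\hat\alpha,T\rangle|\le\frac2{\delta^2}\,\mathbb E\|t(X)\|_2 .$$

The operator norm of an adjugate is the product of the $m-1$ largest singular values of the original matrix. Using $\sigma\le e^{(\sigma^2-1)/2}$ for each of them,
$$\|\operatorname{adj}(I-zX)\|\le\exp\Big(\tfrac12\big(\|I-zX\|_F^2-m+1\big)\Big).$$
Cauchy's estimate on the circle $|z|=2$ now yields
$$\|t(X)\|_2\le2^{-j}\exp\Big(\tfrac12+2|\operatorname{tr}X|+2\|X\|_F^2\Big).$$

Since the trace was measured, $\operatorname{tr}X=\operatorname{tr}W+\mathrm i\operatorname{tr}W'$. Its real and imaginary parts are $\mathcal N(0,2)$. Also, $\|X\|_F^2$ is distributed as $\frac2m\chi^2_{2q}$, so for large $m$,
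$$\mathbb Ee^{4\|X\|_F^2}=(1-16/m)^{-q}\le e^{18q/m}.$$
By the Cauchy–Schwarz inequality,
$$\limsup|\mathbb E\langle\hat\alpha,T\rangle|\le c\,\delta^{-2}\,2^{-j}e^{9j/20}\le c\,\delta^{-2}e^{-j/5}.\tag{16}$$

**Step 5: The contradiction.** Combine (13)–(16), and then let $N\to\infty$. This gives
$$\rho^j\le\delta^{-2}\big(c\,e^{-j/5}+3(j+1)\sqrt\epsilon\big).$$

For large $K$, the left side is at least $e^{-2\delta j}\ge\epsilon^{1/4}$. On the right side we have $e^{-j/5}\le\epsilon$, $j+1\le\Lambda/\delta$ and $\delta^{-3}\le K^{3/2}\le\epsilon^{-1/8}$. So the right side is at most $(c+3)\Lambda\epsilon^{3/8}$. This is smaller than $\epsilon^{1/4}$ once $K$ exceeds a universal constant, which is a contradiction.

Hence, for all sufficiently large $m$, more than $mj/20\ge c_4m\sqrt K\log\frac1\epsilon$ measurements are needed. ∎
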